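# How Typical Can a Codebook Be when Rate is above Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Xie call a codebook typical if, for every typical output sequence, the number of codewords that can reach it is within $n^3R$ of its expectation. We ask how small this deviation can be made. Let $\Lambda$ be the largest expected count, and let the typicality parameter be small. Suppose that all transition probabilities are positive and that no nonconstant function of the input is independent of the output. Then, on an interval of rates immediately above the mutual information, every codebook deviates by at least $(1-o(1))\sqrt\Lambda$. Hence typical codebooks do not exist at these rates, and random codebooks are optimal within a factor $O(\sqrt n)$.

Some restriction on the rate is necessary. For every discrete memoryless channel, at rates above an explicit entropy, some codebooks beat $\sqrt\Lambda$ by an exponential factor. For Z-channels with uniform input and crossover probability at least $1/9$, we obtain the exponent of the lower bound on an explicit interval.

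## I. Introduction

When a random codebook is used at a rate $R$ above the mutual information $I_0$, each typical output sequence can be reached from exponentially many codewords. Wu and Xie [1] derived an asymptotic equipartition property (AEP) of the output from the near equality of these counts. Their *typical codebooks* are those in which every count is within $n^3R$ of its expectation.

Theorem 3.2 of [1] asserts that a random codebook is typical with high probability. This is too strong, because a binomial count with mean $\Lambda$ fluctuates by about $\sqrt\Lambda$. (The Vapnik–Chervonenkis theorem is quoted there with a sample size linear in the inverse accuracy, where a quadratic one is needed.) The AEP survives, since it only needs the tolerance to be small compared with the counts. The question remains whether a well-designed codebook can be typical, or can at least do better than a random one.

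We show that just above $I_0$ it cannot, for all channels with positive transition probabilities that satisfy a mild nondegeneracy condition. The square root is the correct tolerance, up to a factor $O(\sqrt n)$. At higher rates the answer changes, and we construct codebooks that are exponentially more regular than random ones. Every asymmetric binary channel with positive transition probabilities and $I_0>0$ exhibits both regimes at rates below the input entropy.

The closest earlier work is of two kinds. Resolvability and soft covering [2]–[5] measure the output distribution in total variation or divergence, and the exact exponent in [4] concerns random codebooks. In Hamming space, upper bounds on the deviation of ball counts are known for random and random linear codes [6], [7], [9], while the lower bounds of [8]–[10] concern a sum over all radii, or hemispheres. We know of no earlier lower bound for the counts of [1] that applies to all codebooks above $I_0$.

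The usual second-moment argument, as in the Johnson and Elias bounds, gives
$$\text{variance}\ \ge\ \text{mean}\cdot(1-\text{mean}),$$
which says nothing once the mean exceeds one. Under the above assumptions on the channel, our main step is the inequality
$$\text{variance}\ \ge\ \text{mean}\cdot(1-2^{-cn}\cdot\text{maximum}).$$
It is proved by removing low frequencies, a familiar strategy in irregularities of distribution [11]. Our filter is built from the swap test of [12] and needs no symmetry of the channel. The construction at high rates combines typical-subspace approximation [13] with factorization methods from discrepancy theory [14], [15].

Section II fixes the definitions, and Section III states the results. They are proved in Sections IV, V and VI. Section VII applies the lower bound to the precision of the output AEP.

## II. Preliminaries

Consider a channel $W(y|a)$ with finite alphabets $\mathcal X,\mathcal Y$ and an input distribution $p_0$. Put $p_0(a,y)=p_0(a)W(y|a)$ and discard letters of probability zero. The quantities $I_0=I_0(X;Y)$ and $H_0(\cdot)$ refer to this law. Logarithms are binary, and $h$ is the binary entropy function.

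We write $\lesssim$ for inequality up to a factor polynomial in $n$. The symbol $\delta$ denotes positive quantities, independent of $n$ and of the codebook, that tend to $0$ with $\epsilon$. Estimates involving $\delta$ hold for large $n$. Standard estimates for types [17] are used freely.

### A. Strong Typicality

As in [1], $A_\epsilon(X)$ consists of the sequences $\mathbf x$ whose letter frequencies differ from $p_0(a)$ by less than $\epsilon/|\mathcal X|$. The set $A_\epsilon(Y)$ is defined likewise. For $\mathbf y\in A_\epsilon(Y)$, let $F(\mathbf y)$ be the set of $\mathbf x\in A_\epsilon(X)$ such that $W^n(\mathbf y|\mathbf x)>0$ and
$$|N(a,y|\mathbf x,\mathbf y)-W(y|a)N(a|\mathbf x)|\le n\epsilon(1+1/|\mathcal Y|)\quad\text{for all }a,y,$$
where $N(\cdot|\cdot)$ counts occurrences. These two conditions define *typical noise*. Membership in $F(\mathbf y)$ depends only on the joint type, and it forces that type to be within $O(\epsilon)$ of $p_0(a,y)$.

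A *shell* with center $\mathbf x$ and type $Q$ is a nonempty set of the form $\{\mathbf y:(\mathbf x,\mathbf y)\text{ has joint type }Q\}$. We identify a shell with its indicator function $g$, and write $|g|$ for its size.

### B. Typical Codebooks

A codebook $\mathcal C$ is a list of $M=\lceil2^{nR}\rceil$ words of $A_\epsilon(X)$, with repetitions allowed. Let $N(\mathbf y)$ be the number of codewords in $F(\mathbf y)$, and let $\mu$ be $p_0^n$ conditioned on $A_\epsilon(X)$.

**Definition 2.1.** The *discrepancy* of $\mathcal C$ and the *largest expected count* are
$$\Delta(\mathcal C)=\max_{\mathbf y\in A_\epsilon(Y)}|N(\mathbf y)-M\mu(F(\mathbf y))|,\qquad \Lambda=\max_{\mathbf y\in A_\epsilon(Y)}M\mu(F(\mathbf y)).$$
Following [1], $\mathcal C$ is *$\epsilon$-typical* if $\Delta(\mathcal C)\le n^3R$.

The probability $\mu(F(\mathbf y))$ depends only on the type of $\mathbf y$, and
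$$2^{n(R-I_0-\delta)}\le\Lambda\le2^{n(R-I_0+\delta)}.\tag{1}$$

By Bernstein's inequality, a sum $S$ of independent variables in $[0,B]$ satisfies
$$|S-\mathbb ES|=O\big(\sqrt{nB\,\mathbb ES}+nB\big)\tag{2}$$
except with probability $o(|\mathcal Y|^{-n})$. So for $R>I_0$ and small $\epsilon$, a codebook drawn i.i.d. from $\mu$ has, with high probability,
$$\Delta(\mathcal C)=O(\sqrt{n\Lambda}).\tag{3}$$

## III. Main Results

Call $(p_0,W)$ *nondegenerate* if $|\mathcal X|\ge2$ and, for every nonempty proper subset $U\subset\mathcal X$, the law of $Y$ given $X\in U$ differs from the law of $Y$. For binary inputs this just says $I_0>0$. For larger input alphabets it holds whenever the rows of $W$ are linearly independent.

**Theorem 3.1.** *Suppose that all $W(y|a)$ are positive and that $(p_0,W)$ is nondegenerate. There is $r=r(p_0,W)>0$ such that, for $I_0<R<I_0+r$ and every sufficiently small $\epsilon$,*
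$$\min_{\mathcal C}\Delta(\mathcal C)\ge(1-o(1))\sqrt\Lambda\qquad(n\to\infty).$$
*In particular, no $\epsilon$-typical codebook exists for large $n$.*

By (3), this is tight within a factor $O(\sqrt n)$.

For a joint distribution $Q$ and real phases $\theta(a,y)$, let $B_{Q,\theta}$ be the matrix with entries $\sqrt{Q(a,y)}\,e^{i\theta(a,y)}$. Its squared singular values form a probability vector $\lambda(Q,\theta)$. Define
$$S_0=\max_\theta H(\lambda(p_0,\theta)).$$

**Theorem 3.2.** *For any channel, any $p_0$ and any $R>\max\{I_0,S_0\}$, there is $c>0$ such that, for every sufficiently small $\epsilon$ and all large $n$,*
$$\min_{\mathcal C}\Delta(\mathcal C)\le2^{-cn}\sqrt\Lambda .$$

**Remark 3.1.** The diagonal of $B_{p_0,\theta}B_{p_0,\theta}^*$ is the input distribution. Hence $S_0\le H_0(X)$, with equality exactly when some choice of phases makes the rows orthogonal. For binary input and output this requires $W(0|0)W(0|1)=W(1|0)W(1|1)$, that is, equal crossover probabilities. Thus $S_0<H_0(X)$ for every asymmetric binary channel, and Theorem 3.1 cannot be extended to all $R<H_0(X)$.

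The constant $r$ comes from a compactness argument and is not explicit. For the Z-channel, which Theorem 3.1 does not cover, we have an explicit interval.

**Theorem 3.3.** *Let the input be uniform on $\{0,1\}$, and let $W(0|0)=1$ and $W(1|1)=1-W(0|1)=\alpha\in(0,8/9]$. Put $\kappa=\frac12\big(1-(1-\alpha)^{1/4}\big)$. Then $h(\kappa)>I_0$. For $I_0<R<h(\kappa)$, small $\epsilon$ and large $n$,*
$$\min_{\mathcal C}\Delta(\mathcal C)\ge2^{-\delta n}\sqrt\Lambda .$$

For example, when $\alpha=1/2$ we have $I_0\approx0.311$, and the capacity is about $0.322$. As $\epsilon\to0$, the square root gives the right exponent for $I_0<R\le0.400$, and it does not for $R\ge0.601$. We do not locate the transition between the two regimes.

## IV. The Lower Bound for Positive Channels

The hypotheses of Theorem 3.1 are in force throughout this section. We construct an operator $\Psi$ that annihilates constants, almost preserves each shell, and creates almost no negative correlation between shells.

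For a partition $\{U_k\}$ of $\mathcal X$, let $c_k$ be the law of $Y$ given $X\in U_k$. Put
$$P_*=\max\ \sum_{j,k}p_0(U_j)p_0(U_k)\Big(\sum_y\sqrt{c_j(y)c_k(y)}\Big)^2,$$
where the maximum is over partitions into at least two nonempty parts. By nondegeneracy the $c_k$ are not all equal, so $P_*<1$. Define $\gamma\in(0,1)$ by
$$2^{-3\gamma}=1-(1-P_*)/4 .$$

### A. The Filter

Fix an integer $b\ge2$, to be chosen in Lemma 4.1, and let $m=\lfloor n/b\rfloor$. Order the $n$ coordinates uniformly at random, and cut the first $mb$ of them into $m$ blocks of length $b$.

Let $A_j$ be the average of $(I-\tau)/2$ over all transpositions $\tau$ of two coordinates of block $j$, acting on functions on $\mathcal Y^n$. These operators commute and satisfy $0\preceq A_j\preceq I$. Define
$$\Phi(z)=\mathbb E\prod_{j=1}^m(I-A_j+zA_j)=\sum_{k=0}^mz^k\Phi_k,\qquad\Psi=\sum_{k\ge\gamma m}\Phi_k .$$
The $\Phi_k$ are positive semidefinite and sum to $I$. Each $A_j$ annihilates the indicator of a type class $T$. Therefore
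$$0\preceq\Psi\preceq I,\qquad\Psi1_T=0.\tag{4}$$

### B. A Single Block

Let $w_0=\min W(y|a)$. An *$\eta$-configuration* consists of:

- distributions $Q,Q'$ on $\mathcal X\times\mathcal Y$, entrywise within $\eta$ of $p_0(a,y)$;
- a distribution $\pi$ on pairs $e=(a,a')\in\mathcal X^2$;
- functions $\beta,\tilde\beta:\mathcal X\times\mathcal Y\to[w_0^2/2,1]$.

We require that the probability vectors
$$\nu_e(y)=\frac{W(y|a)\beta(a',y)}{Z_e},\qquad\tilde\nu_e(y)=\frac{\tilde\beta(a,y)W(y|a')}{\tilde Z_e},$$
where $Z_e,\tilde Z_e$ are normalizing constants, satisfy
$$\sum_a\pi(a,a')\nu_{a,a'}(y)=Q'(a',y),\qquad\sum_{a'}\pi(a,a')\tilde\nu_{a,a'}(y)=Q(a,y).\tag{5}$$

Put $\psi(a,y)=\sqrt{W(y|a)\tilde\beta(a,y)}$ and $\psi'(a',y)=\sqrt{W(y|a')\beta(a',y)}$. For phases $\theta,\theta'$, define the matrices
$$\rho_e(y,y')=\frac{\psi(a,y)e^{i\theta(a,y)}\ \psi'(a',y')e^{i\theta'(a',y')}}{\sqrt{Z_e\tilde Z_e}} .$$
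Their entries are bounded by $2/w_0^2$, and
$$|\operatorname{tr}\rho_e|=\Big|\sum_y\sqrt{\nu_e(y)\tilde\nu_e(y)}\,e^{i(\theta(a,y)+\theta'(a',y))}\Big|\le1.\tag{6}$$

One block will contribute the factor
$$f(e_1,\dots,e_b)=\binom b2^{-1}\sum_{l<l'}\Big[\frac{1+z}2\operatorname{tr}\rho_{e_l}\operatorname{tr}\rho_{e_{l'}}+\frac{1-z}2\operatorname{tr}(\rho_{e_l}\rho_{e_{l'}})\Big]\prod_{k\ne l,l'}\operatorname{tr}\rho_{e_k}.$$
Let $\bar f(\theta,\theta',z)=\mathbb E|f|$, where $e_1,\dots,e_b$ are i.i.d. with law $\pi$.

**Lemma 4.1.** *There is $b\ge2$ such that every $(1/b)$-configuration satisfies at least one of the following:*

*(A) $\bar f\le2^{\gamma/2}$ for all $\theta,\theta'$ and all $|z|=2$;*

*(B) $\bar f\le2^{-2\gamma}$ for all $\theta,\theta'$ and all $|z|=1/2$.*

*Moreover, (B) holds whenever $\pi$ is supported on the diagonal.*

*Proof.* Suppose not. Then for each $b$ there is a $(1/b)$-configuration that violates (B), and that either violates (A) or has diagonal $\pi_b$. Pass to a subsequence along which the same alternative occurs and all of the following converge: the configurations, the triples $(\theta,\theta',z)$ witnessing each violation, and the numbers $b\pi_b(e)\in[0,\infty]$. In the limit, (5) holds with $Q=Q'=p_0$.

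Let $\Gamma=\{e:b\pi_b(e)\to\infty\}$, viewed as a bipartite graph on two copies of $\mathcal X$. It contains the support of the limit $\pi$, so it has no isolated vertex. It does not depend on the witnesses.

Take either sequence of witnesses. If $|\operatorname{tr}\rho_e|<1$ in the limit for some $e\in\Gamma$, then $\bar f\to0$. Indeed, $f$ is bounded and the number of occurrences of $e$ tends to infinity in probability. This is incompatible with a violation, so $|\operatorname{tr}\rho_e|=1$ on $\Gamma$ in the limit.

For $e\in\Gamma$ put $\sigma_e=\rho_e/\operatorname{tr}\rho_e$, and let $\sigma=\sum_{e\in\Gamma}\pi(e)\sigma_e$. The terms of $f$ in which $e_l$ or $e_{l'}$ lies outside $\Gamma$ contribute $o(1)$ to $\bar f$. From the other terms we factor out $\prod_k\operatorname{tr}\rho_{e_k}$, which has modulus at most one. The law of large numbers then gives
$$\limsup\bar f\le|1-t+zt|,\qquad t=\tfrac12(1-\operatorname{tr}\sigma^2).\tag{7}$$

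We now compute $\sigma$. Equality in (6) means that $\nu_e=\tilde\nu_e$ and that $\theta(a,\cdot)+\theta'(a',\cdot)$ is constant modulo $2\pi$. The first condition says that $W(\cdot|a)/\tilde\beta(a,\cdot)$ and $W(\cdot|a')/\beta(a',\cdot)$ are proportional.

Consider a component of $\Gamma$, with left vertex set $U$ and right vertex set $U'$. By connectedness, there are a probability vector $c$ and phases $\phi(y)$ such that, for $a\in U$ and $a'\in U'$,
$$\tilde\beta(a,\cdot)\propto W(\cdot|a)/c,\qquad\beta(a',\cdot)\propto W(\cdot|a')/c,$$
and $\theta(a,\cdot)=\phi$, $\theta'(a',\cdot)=-\phi$ up to additive constants. With $\zeta_e=\sum_yW(y|a)W(y|a')/c(y)$, we obtain
$$\nu_e(y)=\tilde\nu_e(y)=\frac{W(y|a)W(y|a')}{\zeta_e\,c(y)},\qquad\sigma_e(y,y')=\frac{W(y|a)W(y'|a')}{\zeta_e\sqrt{c(y)c(y')}}\,e^{i(\phi(y)-\phi(y'))}.$$

Thus (5) becomes
$$\sum_{a}\frac{\pi(e)W(y|a)}{\zeta_e}=p_0(a')c(y),\qquad\sum_{a'}\frac{\pi(e)W(y'|a')}{\zeta_e}=p_0(a)c(y').$$
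Summing over the edges of the component in the two possible orders gives
$$\sum_e\frac{\pi(e)W(y|a)W(y'|a')}{\zeta_e}=c(y)\sum_{a'\in U'}p_0(a',y')=c(y')\sum_{a\in U}p_0(a,y).$$
Summing the last equality over $y'$ shows that $c$ is the law of $Y$ given $X\in U$. The common value is therefore $p_0(U)c(y)c(y')$. Indexing the components by $k$, we conclude that
$$\sigma=\sum_kp_0(U_k)\,v_kv_k^*,\qquad v_k(y)=\sqrt{c_k(y)}\,e^{i\phi_k(y)}.$$

If $\Gamma$ is disconnected, then $0\le\operatorname{tr}\sigma^2\le P_*$. For the witnesses against (B), (7) gives $\limsup\bar f\le1-t/2\le2^{-3\gamma}$, a contradiction.

If $\Gamma$ is connected, the $\pi_b$ are not diagonal, so (A) is violated. For its witnesses $\sigma$ is a rank-one projection, so $t=0$. Then (7) gives $\limsup\bar f\le1$, again a contradiction. ∎

### C. Sums of Shells

Fix this $b$, and write $\langle g,g'\rangle=\sum_{\mathbf y}g(\mathbf y)g'(\mathbf y)$.

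**Lemma 4.2.** *There are $c,\eta>0$ such that the following holds for large $n$. Let $g,g'$ be shells with centers $\mathbf x,\mathbf x'$ and types $Q,Q'$ within $\eta$ of $p_0(a,y)$. Put*
$$E(g,g')=\sqrt{|g|\,W^n(g'|\mathbf x)\cdot|g'|\,W^n(g|\mathbf x')}.$$
*Then*
$$\langle g,\Psi g'\rangle\ge-2^{-cn}E(g,g'),\qquad\langle g,\Psi g\rangle\ge|g|-2^{-cn}E(g,g).$$

*Proof.* Let $\pi$ be the joint type of $(\mathbf x,\mathbf x')$, and let $e_l=(x_l,x_l')$. We abbreviate $\prod_{a,y}\psi(a,y)^{nQ(a,y)}$ by $\psi^{nQ}$, and similarly for other products.

*Step 1: a configuration.* Sinkhorn's theorem [18] states that a positive matrix can be scaled, by positive row and column factors, to have any positive row and column sums with equal totals. For each $a'$, apply it to the rows of $W$ with $\pi(a,a')>0$, with row sums $\pi(\cdot,a')$ and column sums $Q'(a',\cdot)$. The column factors $\beta(a',\cdot)$ satisfy the first equation in (5).

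Normalize them to sum to one. Then $Z_e\ge w_0$, so (5) gives $\beta(a',y)\ge w_0Q'(y|a')\ge w_0^2/2$ for small $\eta$. Construct $\tilde\beta$ symmetrically. If $\eta\le1/b$, Lemma 4.1 applies to the resulting configuration.

*Step 2: its normalization.* A change of measure gives
$$W^n(g'|\mathbf x)=\beta^{-nQ'}Z^{n\pi}\cdot\Big(\bigotimes_l\nu_{e_l}\Big)(g').$$
We claim that the last factor is $\gtrsim1$. For each $a'$, the table $n\pi(a,a')\nu_{a,a'}(y)$ has integer row and column sums. By integrality of network flows, its entries can be rounded up or down without changing these sums. The rounded tables specify a conditional type class, given $(\mathbf x,\mathbf x')$, that is contained in $g'$.

Each nonzero entry before rounding is at least $w_0^3/2$. Bounding divergence by $\chi^2$, the conditional divergence of this type from $\nu$ is $O(1/n)$. This proves the claim.

The same argument applies to $W^n(g|\mathbf x')$. Also $W^{-nQ}\lesssim2^{nd(\eta)}|g|$, and likewise for $g'$, where $d(\eta)\to0$ as $\eta\to0$. Hence
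$$K:=\psi^{-nQ}(\psi')^{-nQ'}(Z\tilde Z)^{n\pi/2}\lesssim2^{nd(\eta)}E(g,g').\tag{8}$$

*Step 3: factorization over blocks.* With independent uniform phases,
$$g(\mathbf y)=\psi^{-nQ}\,\mathbb E_\theta\Big[e^{-in\sum_{a,y}\theta(a,y)Q(a,y)}\prod_l\psi(x_l,y_l)e^{i\theta(x_l,y_l)}\Big],$$
and $g'$ has the same representation with $\psi',\theta',Q'$.

Substitute both into $\langle g,\Phi(z)g'\rangle$, and fix the phases and the ordering of the coordinates. After $K$ is extracted, each block contributes its factor $f$. Each leftover coordinate contributes a trace, which has modulus at most one.

The reordered sequence $(e_l)$ is uniform on the type class of $\pi$, so its law is at most $(n+1)^{|\mathcal X|^2}\pi^n$. Therefore
$$|\langle g,\Phi(z)g'\rangle|\lesssim K\max_{\theta,\theta'}\bar f(\theta,\theta',z)^m .$$

In case (A), Cauchy's coefficient bound on $|z|=2$ gives
$$|\langle g,\Psi g'\rangle|\lesssim2^{-\gamma m}2^{\gamma m/2}K.$$
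In case (B), the same bound on $|z|=1/2$ gives
$$|\langle g,g'\rangle-\langle g,\Psi g'\rangle|\lesssim2^{\gamma m}2^{-2\gamma m}K .$$

Now $\langle g,g'\rangle\ge0$, and case (B) applies when a shell is paired with itself. Both assertions follow from (8), with $c=\gamma/(4b)$ and $\eta$ so small that $d(\eta)<\gamma/(8b)$. ∎

**Lemma 4.3.** *Let $G=\sum_i\omega_ig_i$, where $\omega_i\ge0$ and the $g_i$ are shells contained in one type class $T$, with types within $\eta$ of $p_0(a,y)$. For large $n$ and every real $L$,*
$$\sum_{\mathbf y\in T}(G(\mathbf y)-L)^2\ \ge\ \sum_i\omega_i^2|g_i|-2^{-cn}\,(\max G)\sum_{\mathbf y}G(\mathbf y).$$

*Proof.* By (4), the left side is at least $\langle G-L1_T,\Psi(G-L1_T)\rangle=\langle G,\Psi G\rangle$. Expand this and apply Lemma 4.2 to each term. With $\mathbf x_i$ the center of $g_i$, the arithmetic–geometric mean inequality gives
$$\sum_{i,j}\omega_i\omega_jE(g_i,g_j)\le\sum_{i,j}\omega_i\omega_j|g_i|W^n(g_j|\mathbf x_i)=\sum_i\omega_i|g_i|\sum_{\mathbf y}W^n(\mathbf y|\mathbf x_i)G(\mathbf y).$$
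The inner sum is at most $\max G$, and $\sum_i\omega_i|g_i|=\sum_{\mathbf y}G(\mathbf y)$. ∎

*Proof of Theorem 3.1.* Take $r=c$. For small $\epsilon$, (1) gives $\Lambda\to\infty$ and $2^{-cn}\Lambda\to0$.

Let $T\subset A_\epsilon(Y)$ be a type class on which the expected count equals $\Lambda$. For any codebook, $N\cdot1_T$ is a sum of shells with unit weights, whose types are within $\eta$ of $p_0(a,y)$ if $\epsilon$ is small.

If $\Delta(\mathcal C)>\sqrt\Lambda$, there is nothing to prove. Otherwise $N=(1+o(1))\Lambda$ uniformly on $T$, and Lemma 4.3 with $L=\Lambda$ gives
$$|T|\,\Delta(\mathcal C)^2\ge(1-o(1))\,|T|\,\Lambda .$$
Finally, $\sqrt\Lambda$ grows exponentially, so this excludes $\Delta(\mathcal C)\le n^3R$ for large $n$. ∎

## V. Codebooks that Beat the Square Root

We first show that the incidence matrix of the sets $F(\mathbf y)$ is close to a matrix with a small factorization.

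**Lemma 5.1.** *If $R>S_0$, there is $c_1>0$ with the following property. For small $\epsilon$ and large $n$, there are real vectors $u_{\mathbf x},v_{\mathbf y}$ and a function $J$ such that*
$$\mathbb I(\mathbf x\in F(\mathbf y))=\langle u_{\mathbf x},v_{\mathbf y}\rangle+J(\mathbf x,\mathbf y),$$
*and, for all typical $\mathbf x$ and $\mathbf y$,*
$$\|u_{\mathbf x}\|\le1,\qquad\|v_{\mathbf y}\|^2\le2^{-c_1n}\Lambda,\qquad M\,\mathbb E_\mu J(\mathbf X,\mathbf y)^2\le2^{-c_1n}\Lambda .$$

*Proof.* Choose $S_0<R_1<R_2<R$. The incidence matrix is a sum of polynomially many indicators $G_Q$ of joint type classes, with $Q$ within $O(\epsilon)$ of $p_0$. Fix one of them. Let $T_X,T_Y$ be its marginal type classes, and let $\|\cdot\|_F$ be the Frobenius norm.

Averaging over all phases that are multiples of $2\pi/(n+1)$ gives
$$\frac{G_Q}{\|G_Q\|_F}=k_Q\,\mathbb E_\theta\Big[e^{-in\sum_{a,y}\theta(a,y)Q(a,y)}B_{Q,\theta}^{\otimes n}\Big].\tag{9}$$
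Here $k_Q^{-2}$ is the $Q^n$-probability of the type class of $Q$, so $k_Q\lesssim1$.

From each $B_{Q,\theta}^{\otimes n}$, delete the singular values whose squares are below $2^{-nR_1}$. The remaining rank is at most $2^{nR_1}$. For $0<s<1$, the deleted squares sum to at most
$$2^{-nsR_1}\Big(\sum_j\lambda_j(Q,\theta)^{1-s}\Big)^n=2^{-ns(R_1-H_{1-s}(\lambda(Q,\theta)))},$$
where $H_{1-s}$ is the Rényi entropy.

As $s\to0$, $H_{1-s}\to H$ uniformly on the simplex. So for a small fixed $s$, this bound decays exponentially, uniformly in $\theta$ and in $Q$ near $p_0$. The average in (9) has polynomially many terms. Hence $G_Q/\|G_Q\|_F$ is exponentially close in Frobenius norm to a matrix of rank $d\lesssim2^{nR_1}$.

Let $\Pi$ project $\mathbb R^{T_X}$ onto the left singular vectors of $G_Q$ whose squared singular values exceed $2^{-nR_2}\|G_Q\|_F^2$. Its rank is at most $2^{nR_2}$. The omitted values among the $d$ largest contribute at most $d\,2^{-nR_2}\|G_Q\|_F^2$. The later ones are controlled by the approximation just found. Thus
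$$\|(I-\Pi)G_Q\|_F^2\le2^{-c_2n}\|G_Q\|_F^2$$
for some $c_2>0$ that does not depend on small $\epsilon$.

The projection $\Pi$ commutes with permutations of the coordinates. So its diagonal entries are equal, and each is at most $\ell^2:=2^{nR_2}/|T_X|$. For the same reason, the columns of $(I-\Pi)G_Q$ indexed by $T_Y$ have equal norms. Take
$$u_{\mathbf x}=\ell^{-1}\Pi(\cdot,\mathbf x),\qquad v_{\mathbf y}=\ell\,G_Q(\cdot,\mathbf y),\qquad J=(I-\Pi)G_Q,$$
extended by zero outside $T_X$ and $T_Y$.

We have $\|G_Q(\cdot,\mathbf y)\|^2/|T_X|\le2^{-n(I_0-\delta)}$, and $\mu\le1/|T_X|$ on $T_X$. Therefore
$$\|u_{\mathbf x}\|\le1,\qquad\|v_{\mathbf y}\|^2\le2^{n(R_2-I_0+\delta)},\qquad\mathbb E_\mu J(\mathbf X,\mathbf y)^2\le2^{-n(I_0+c_2-\delta)}.$$

Finally, concatenate and rescale the vectors for the different types $Q$, and add the functions $J$. This costs polynomial factors, and (1) completes the proof. ∎

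We also use the Gram–Schmidt walk theorem [15], in the following form. Given vectors $z_j$ of norm at most one and numbers $t_j\in[0,1]$, there are random $\xi_j\in\{0,1\}$ such that, for every unit vector $v$ and every $s>0$,
$$\Pr\Big(\Big|\Big\langle v,\sum_j(\xi_j-t_j)z_j\Big\rangle\Big|>s\Big)\le2e^{-s^2/C_0},$$
where $C_0$ is an absolute constant.

*Proof of Theorem 3.2.* We may assume $c_1<R-I_0$. Then $D:=2^{-c_1n/4}\sqrt\Lambda\ge1$ for small $\epsilon$, and $|J|\le2D$.

Draw $M'=\lceil2^{c_1n/2}\rceil M$ words $\mathbf x_j$ i.i.d. from $\mu$. By (2), we can fix them so that, for all $\mathbf y\in A_\epsilon(Y)$,
$$\Big|\frac M{M'}\sum_j\mathbb I(\mathbf x_j\in F(\mathbf y))-M\mu(F(\mathbf y))\Big|=O(\sqrt n\,D),\qquad\sum_jJ(\mathbf x_j,\mathbf y)^2=O(nD^2).$$

Apply the Gram–Schmidt walk with $t_j=M/M'$ and $z_j=(\mathbf e_j,u_{\mathbf x_j},1)/\sqrt3$, where $\mathbf e_j$ is the $j$th standard basis vector of $\mathbb R^{M'}$. For each $\mathbf y$, the vector
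$$\sqrt3\,\big((J(\mathbf x_j,\mathbf y))_j,\ v_{\mathbf y},\ 0\big)$$
has norm $O(\sqrt n\,D)$, and its inner product with $z_j$ is $\mathbb I(\mathbf x_j\in F(\mathbf y))$.

Take a union bound over these vectors and $(0,0,1)$. We obtain a sublist of $M+O(\sqrt n)$ words whose counts are all within $O(nD)$ of $M\mu(F(\mathbf y))$. Adding or deleting $O(\sqrt n)$ words gives a codebook with $\Delta(\mathcal C)=O(nD)$. ∎

## VI. Proof of Theorem 3.3

Identify binary words with subsets of $\{1,\dots,n\}$. Take $\epsilon<1-\alpha$, and set
$$t=\lfloor\alpha n/2\rfloor,\qquad w=\lfloor(1-\epsilon)n/2\rfloor,\qquad k=\lfloor\kappa n\rfloor.$$

We use the following facts about the Johnson scheme [16], [19]. Functions on $w$-sets decompose orthogonally into inequivalent irreducible representations $V_0,\dots,V_w$ of the symmetric group. The space $V_j$ has dimension $\binom nj-\binom n{j-1}$ and is orthogonal to all polynomials of degree below $j$.

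Consider the map sending $f$ to the function $\mathbf y\mapsto\sum_{\mathbf z\supset\mathbf y}f(\mathbf z)$ on $t$-sets. It sends the $V_j$ to mutually orthogonal spaces, sends $V_0$ to the constants, and annihilates $V_j$ for $j>t$. For $j\le t$, it multiplies squared norms on $V_j$ by $\binom wta_j$, where
$$a_j=\binom{w-j}{t-j}\binom{n-t-j}{w-t}\Big/\binom wt .$$

We compare this map with a kernel of the kind used for the Rao bound [16]:
$$K(\mathbf z,\mathbf z')=\Big(\binom nk^{-1}\sum_{|S|=k}(-1)^{|S\cap\mathbf z|+|S\cap\mathbf z'|}\Big)^2 .$$
Expanding the square shows that, on $\{0,1\}^n$, its eigenvalue on characters of degree $j$ is
$$b_j=2^n\binom j{j/2}\binom{n-j}{k-j/2}\Big/\binom nk^2$$
for even $j\le2k$, and $b_j=0$ otherwise. Since $K\ge0$ entrywise, $b_0$ is the largest eigenvalue.

The following comparison is proved in the Appendix.

**Lemma 6.1.** *We have $h(\kappa)>I_0$. For large $n$, $2k\le t$, the $a_j$ are nonincreasing, and $b_j\le2^{\delta n}a_j$ for all $j\le t$.*

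*Proof of Theorem 3.3.* For large $n$, every $t$-set $\mathbf y$ is typical. Also $F(\mathbf y)=\{\mathbf x\in A_\epsilon(X):\mathbf x\supset\mathbf y\}$, because $|t-\alpha|\mathbf x||\le\alpha\epsilon n/2+1$ for every typical $\mathbf x$. Every codeword has size between $w$ and $w+\epsilon n+1$.

On $w$-sets define
$$f(\mathbf z)=\sum_{\mathbf x\in\mathcal C}\mathbb I(\mathbf z\subset\mathbf x)\Big/\binom{|\mathbf x|-t}{w-t}.$$
Then $N(\mathbf y)=\sum_{\mathbf z\supset\mathbf y}f(\mathbf z)$. The total mass of $f$ is $\sum_{\mathbf x}\binom{|\mathbf x|}t/\binom wt$, which lies between $M$ and $2^{\delta n}M$. Its support has at most $2^{\delta n}M$ points. By Cauchy–Schwarz, $\|f\|^2\ge2^{-\delta n}M$.

Write $f=\sum_jf_j$ with $f_j\in V_j$. The kernel $K$ is nonnegative, has unit diagonal and is permutation invariant. The extension of $f_j$ by zero to the cube has no Fourier component of degree below $j$. Hence
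$$\|f\|^2\le\langle f,Kf\rangle=\sum_j\langle f_j,Kf_j\rangle\le\sum_j\big(\max_{i\ge j}b_i\big)\|f_j\|^2\le b_0\|f_0\|^2+2^{\delta n}\sum_{j=1}^ta_j\|f_j\|^2,$$
where the last step uses Lemma 6.1.

The first term on the right is at most $2^{n(R-h(\kappa)+\delta)}M$, which is negligible compared with $\|f\|^2$ for small $\epsilon$. The expected count is the same for all $t$-sets. Therefore
$$\Delta(\mathcal C)^2\ge\frac{\binom wt}{\binom nt}\sum_{j=1}^ta_j\|f_j\|^2\ge2^{n(R-I_0-\delta)},$$
and (1) finishes the proof. ∎

## VII. Precision of the Output AEP

Let $P_{\mathcal C}$ be the output distribution for a uniform message, conditioned on typical noise. The AEP of [1] determines $P_{\mathcal C}(\mathbf y)$ to first order in the exponent. Lemma 4.3 limits how far this can be refined, even among outputs of a single type.

**Theorem 7.1.** *Under the hypotheses of Theorem 3.1, let $I_0<R<I_0+r$, let $\epsilon$ be small and let $n$ be large. For every codebook, every type class $T\subset A_\epsilon(Y)$ and every $L>0$,*
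$$\max_{\mathbf y\in T}\Big|\frac{P_{\mathcal C}(\mathbf y)}L-1\Big|\ge2^{-n\left(\frac{R-I_0}2+\delta\right)} .$$

*Proof.* Call the left side $\xi$. We may assume $\xi\le1/2$, so that $L\le2/|T|\le2^{-n(H_0(Y)-\delta)}$.

On $T$, the function $P_{\mathcal C}$ is a weighted sum of shells, and every weight is at least $\omega=2^{-n(R+H_0(Y|X)+\delta)}$. Thus $\omega/L\ge2^{-n(R-I_0+\delta)}$, which exceeds $3\cdot2^{-cn}$ because $r=c$. Lemma 4.3 gives
$$|T|L^2\xi^2\ge\big(\omega-\tfrac32\,2^{-cn}L\big)\,\frac{|T|L}2\ge\frac{\omega|T|L}4 .$$
Hence $\xi^2\ge\omega/(4L)$. ∎

## Appendix: Proof of Lemma 6.1

Put $D=\sqrt{1-\alpha}=(1-2\kappa)^2$, so that $1/3\le D<1$. The inequality $2\kappa<\alpha/2$ is equivalent to $(1+\sqrt D)(1+D)>2$, which holds in this range. So $2k\le t$ for large $n$. Moreover,
$$\frac{a_{j+1}}{a_j}=\frac{t-j}{w-j}\cdot\frac{n-w-j}{n-t-j}\le1 .$$

Let $A(s)$ and $B(s)$ be the limits of $\frac1n\log a_j$ and, for even $j$, of $\frac1n\log b_j$, as $j/n\to s$ with $\epsilon=0$. By Stirling's formula, they approximate the actual exponents uniformly within $\delta$. It suffices to show $A\ge B$ on $[0,2\kappa]$.

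Their derivatives are
$$A'(s)=\log\frac{\alpha/2-s}{1-\alpha/2-s},\qquad B'(s)=\frac12\log\Big(1-\frac D{(1-s)^2}\Big).$$
Hence
$$2^{2B'(s)}-2^{2A'(s)}=\frac{D^2(1-2s)}{(1-\alpha/2-s)^2}-\frac D{(1-s)^2}.$$
Substituting $1-2s=Dv^2$ with $v>0$, we find that this has the sign of
$$(v-1)\big(D(v^2+v+1)-v\big).$$
The second factor is at least $(v-1)^2/3$. So $A-B$ strictly decreases up to $s_*=(1-D)/2=2\kappa(1-\kappa)$, and increases afterwards.

Taking traces gives
$$\sum_j\Big(\binom nj-\binom n{j-1}\Big)a_j=\binom nw,\qquad\sum_j\binom njb_j=2^n .$$
The second identity gives $B\le1-h$. The first shows that the maximum of $A+h$ on $[0,\alpha/2]$ is $1$. The derivative of $A+h$ has the sign of $\alpha/2-2s(1-s)$, so this maximum is attained at $s_*$.

Thus $A(s_*)=1-h(s_*)\ge B(s_*)$, and $A\ge B$ throughout $[0,2\kappa]$. Strict monotonicity also gives $A(0)>B(0)$, that is, $1-I_0>1-h(\kappa)$. ∎
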